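# The price of a numerical null space in high-dimensional constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly convergent algorithms for equality-constrained problems assume that each singular value of the constraint matrix $E$ is either exactly zero or bounded away from zero. We determine what happens when zero is replaced by a cluster. The task is to minimize a smooth strongly convex function over the eigenspace of $E^\top E$ associated with $[0,\delta]$, when the other eigenvalues lie in $[\underline\sigma,\bar\sigma]$ and $\delta\le\underline\sigma/2$. For condition numbers $\kappa_f\ge2$ and $\kappa_E\ge6$ and accuracy $\epsilon\le c/\kappa_f^2$, the optimal dimension-free number of matrix-vector multiplications is

$$\Theta\Big(\sqrt{\kappa_E}\,\big(\sqrt{\kappa_f}+\log_B\log\tfrac1\epsilon\big)\log\tfrac1\epsilon\Big),\qquad B=\lceil 1+\log(\underline\sigma/\delta)\rceil .$$

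Hence, for $\delta>0$, no algorithm with a bounded number of oracle calls per iteration has a dimension-free linear rate, even if it is nonlinear or randomized. A multirate version of the Interpolated Gradient Method attains the bound with an order-optimal number of gradient evaluations.

## 1 Introduction

The frequency-domain approach to algorithm design treats an optimization algorithm as a controller. It turns specifications into interpolation conditions and reads performance limits off their solvability [3, 4]. Ozaslan, Georgiou, and Jovanović [1] (see also [2]) carried this program over to strongly convex problems with the constraint $Ex=q$. Their Interpolated Gradient Method (I-GM) trades the number of matrix-vector multiplications per iteration against the linear rate.

That design rests on an internal model. For each eigenvalue $\sigma$ of $W:=E^\top E$, the algorithm has a scalar transfer function, which needs a pole at $z=1$ if $\sigma=0$ and a zero there otherwise. A rational function of $(z,\sigma)$ can do both only because the pole is required at an isolated value of $\sigma$. If the pole is required on an interval, however short, there is no rational solution. This leaves open whether the obstruction belongs to the design method or to the problem.

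We show that it belongs to the problem. Let the spectrum of $W$ lie in $I_0\cup I_1$, where $I_0:=[0,\delta]$ and $I_1:=[\underline\sigma,\bar\sigma]$. Let $P$ be the spectral projector of $W$ for $I_0$, and consider

$$\operatorname*{minimize}_x\ f(x)\quad\text{subject to}\quad Px=x, \tag{1}$$

where $f$ is $m$-strongly convex and $L$-smooth. We write $\kappa_f:=L/m$ and $\kappa_E:=\bar\sigma/\underline\sigma$. For $\delta=0$ the constraint is $Ex=0$. For $\delta>0$ the feasible set is the numerical null space of $E$, the usual replacement when a rank-deficient matrix is known only approximately. If $W$ is a graph Laplacian, the feasible set consists of band-limited signals. A constraint through a given point reduces to (1) by translation.

**Existing algorithms:** For $\delta=0$, Salim et al. [5], building on [6], showed that $O(\sqrt{\kappa_f}\log\frac1\epsilon)$ gradients and $O(\sqrt{\kappa_f\kappa_E}\log\frac1\epsilon)$ multiplications are optimal. Recent accelerated methods [7, 8] also treat exact constraints. For $\delta>0$, polynomial approximation of $P$ [9, 10] inside an inexact accelerated method [11] uses $O(\sqrt{\kappa_f\kappa_E}\log^2\frac1\epsilon)$ multiplications, the best bound we know of. Nested iterations with varying accuracy reduce such costs in practice [12], and quantum algorithms can avoid an analogous logarithmic overhead altogether [13]. The lower bounds in [5, 6], and those for linear systems [14], grow only like $\log\frac1\epsilon$.

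**Our contribution** is the complexity of (1), up to absolute constants, in all four parameters. Put $B:=\lceil1+\log(\underline\sigma/\delta)\rceil$, with $B=\infty$ and $\log_B\equiv0$ when $\delta=0$, and

$$N^\star:=\sqrt{\kappa_E}\,\big(\sqrt{\kappa_f}+\log_B\log\tfrac1\epsilon\big)\log\tfrac1\epsilon .$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $\kappa_f\ge2$, $\kappa_E\ge6$, $0\le\delta\le\underline\sigma/2$, and $0<\epsilon\le c/\kappa_f^2$.*

*(a) Algorithm 1 solves (1) to accuracy $\epsilon$ with at most $C\sqrt{\kappa_f}\log\frac1\epsilon$ gradients and $CN^\star$ multiplications by $E$ and $E^\top$.*

*(b) Every method that solves (1) to accuracy $\epsilon$ with dimension-free budgets, in the sense of Sec. 2.1, needs at least $c\sqrt{\kappa_f}\log\frac1\epsilon$ gradients and $cN^\star$ multiplications. Each bound holds for quadratic $f$, whatever the budget for the other oracle.*

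Thus a dimension-free linear rate is achievable if and only if $\delta=0$. The loss is small, however: a numerical null space costs no more than an exact one, up to constants, as long as $\log\frac1\epsilon\le B^{\sqrt{\kappa_f}}$. Appendix C extends the obstruction to spectral penalties, where it is expressed through a Loewner–Pick kernel.

## 2 Fundamental limit and algorithm synthesis

We fix the specifications (Sec. 2.1) and reduce arbitrary methods to linear-span computations (Sec. 2.2). On a self-similar instance, we describe the progress of such a computation by a sequence of positive operators (Sec. 2.3) and derive three constraints on that sequence (Sec. 2.4). An eigenvalue count turns these constraints into the lower bound (Sec. 2.5). We then construct the matching algorithm (Sec. 2.6).

Except in Appendix C, the letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We do not optimize them.

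### 2.1 Design specifications

**Oracle access:** A method knows $m,L,\delta,\underline\sigma,\bar\sigma,\epsilon$, and the dimensions. It may evaluate $(f,\nabla f)$ and multiply by $E$ or $E^\top$ at arbitrary vectors, in exact arithmetic. It may be adaptive, nonlinear, and randomized. Its budgets for the two kinds of calls are finite and independent of the dimensions. Some such restriction is needed, since in a fixed dimension one can read all of $E$.

**Optimality:** A method solves (1) to accuracy $\epsilon$ if, on every finite-dimensional instance, its output satisfies $\|x-x^\star\|\le\epsilon\|\nabla f(0)\|/m$ with probability at least $1/2$.

**Linear convergence:** A dimension-free linear rate means that $\|x^k-x^\star\|\le M\rho^k\|\nabla f(0)\|/m$, where $M$, $\rho<1$, and a bound on the calls per iteration depend only on $m,L,\delta,\underline\sigma,\bar\sigma$. Such a rate gives $O(\log\frac1\epsilon)$ multiplications, which Theorem 1(b) excludes for $\delta>0$.

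### 2.2 Algorithm representation

Consider (1) on a real Hilbert space with $f(x)=\frac12\langle x,Qx\rangle-\langle b,x\rangle$. A *span run* starts from $\operatorname{span}\{b\}$ and repeatedly adjoins $Qv$ or $Wv$, where $v$ is any vector in the current span.

**Lemma 2.** *Suppose every span run with at most $N_f$ products by $Q$ and $N$ products by $W$ stays at distance at least $d$ from $x^\star$. Then, for each method with budgets of $N_f$ gradients and $N$ multiplications, there is a finite-dimensional quadratic instance with the same spectral bounds and the same $\|b\|$ on which the error is at least $d/2$ with probability greater than $1/2$.*

Appendix A proves this by a random rotation. Appendix B deduces the lower bounds $c\sqrt{\kappa_f}\log\frac1\epsilon$ and $c\sqrt{\kappa_f\kappa_E}\log\frac1\epsilon$, which hold already for $\delta=0$. It remains to account for the second term of $N^\star$. In Secs. 2.3–2.5 we assume $\delta>0$ and set $\eta:=\kappa_E^{-1/2}$.

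### 2.3 From algorithms to error operators

**Coordinate transformation:** Write $\sigma=\sigma(y):=\frac{\bar\sigma+\underline\sigma}2-\frac{\bar\sigma-\underline\sigma}2y$, so that $I_1$ becomes $[-1,1]$. Let $d\omega=\frac2\pi\sqrt{1-y^2}\,dy$. The Chebyshev polynomials of the second kind $U_0,U_1,\dots$ form an orthonormal basis of $L^2(\omega)$. For $0<|a|<1$, put $y_a:=(a+1/a)/2$ and

$$\mathsf k_a(y):=\sum_{j\ge0}a^jU_j(y)=\frac1{2a(y_a-y)}.$$

Let $A$ be the backward shift, $AU_j=U_{j-1}$ and $AU_0=0$. It is a contraction, and $A\mathsf k_a=a\mathsf k_a$. Write $D_\zeta p(y):=(p(y)-p(\zeta))/(y-\zeta)$. Comparing powers of $a$ in $D_\zeta\mathsf k_a=2a\,\mathsf k_a(\zeta)\,\mathsf k_a$ shows that, for polynomials $p$,

$$Ap=\tfrac12\int D_\zeta p\;d\omega(\zeta). \tag{2}$$

For $a\in(0,1)$ we have $\sigma(y_a)=\underline\sigma-(\bar\sigma-\underline\sigma)(1-a)^2/(4a)$. While this lies in $[0,\underline\sigma/2]$, we have $a\ge2/5$, $1-a\asymp\eta$, and $d\sigma/da\asymp\underline\sigma/\eta$. Hence $I_0$ corresponds to an interval $a\in[a_0-h,a_0+h]$ with $h\asymp\eta\delta/\underline\sigma$ and $h\le2\eta$. Set

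$$R:=4(1+\eta-a_0)/h,\qquad \Lambda:=\log R .$$

Then $hR\asymp\eta$, $\Lambda\ge1$, and $\Lambda\asymp B$.

**Test functions:** For $j\ge1$, let

$$g_j:=\sqrt\eta\int\mathsf k_{a_0+h\theta}\,U_{j-1}(\theta)\,d\omega(\theta),$$

and let $g_0:=0$. Parseval's identity gives $\sum_j\|g_j\|^2<\infty$, and the Chebyshev recurrence gives

$$Ag_j=a_0g_j+\tfrac h2(g_{j-1}+g_{j+1}). \tag{3}$$

For every $v\in\ell^2$ and $|\vartheta|\le\pi/3$, we also have

$$\Big\|\sum_jv_jg_j\Big\|\ \ge\ \Big|\sum_jv_jR^{-j}e^{\mathrm ij\vartheta}\Big|. \tag{4}$$

To see this, put $w=e^{\mathrm i\vartheta}/R$ and $1/z=a_0+hy_w$, so that $\operatorname{Re}(1/z)\ge1+\eta$. For $a=a_0+h\theta$,

$$\int\mathsf k_a\mathsf k_z\,d\omega=\frac1{1-az}=\frac{2w}{zh}\mathsf k_w(\theta),\qquad\text{so}\qquad\int g_j\mathsf k_z\,d\omega=\frac{2\sqrt\eta}{zh}\,w^j .$$

Since $\|\mathsf k_z\|^2=1/(1-|z|^2)$ and $4\eta h^{-2}(|z|^{-2}-1)\ge8\eta^2/h^2\ge1$, the Cauchy–Schwarz inequality gives (4).

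**Hard instance:** Let $\mu_0$ be the law of $y_{a_0+h\theta}$ for $\theta\sim\omega$, and let $d\mu_1=(1-a_0^2)\mathsf k_{a_0}^2d\omega$. These are probability measures on $I_0$ and $I_1$, written in the variable $y$. Put $\mu=(\mu_0+\mu_1)/2$.

We work in the full Fock space $\mathcal F=\bigoplus_{k\ge0}L^2(\mu)^{\otimes k}$ [16]. Splitting off the first tensor factor identifies $\mathcal F$ with $\mathbb R\oplus L^2(\mu;\mathcal F)$. A vector is therefore a pair $(\gamma,u)$, where $\gamma$ is a scalar and $u$ is an $\mathcal F$-valued function. Let $Sv:=(0,v)$, with $v$ viewed as a constant function. This is an isometry, and $S^*(\gamma,u)=\int u\,d\mu$. With $\lambda:=6-\sqrt{34}$, define

$$W(\gamma,u):=(0,\sigma u),\qquad Q:=\tfrac m4(6I-S-S^*),\qquad b:=\tfrac m{4\lambda}(1,0).$$

The spectrum of $W$ lies in $I_0\cup I_1$, that of $Q$ lies in $[m,2m]$, and $\|b\|<3m/2$.

Let $\chi:=\lambda\mathbf 1_{I_0}$. The solution is

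$$x^\star=\bigoplus_{k\ge0}\chi^{\otimes k}=(1,\chi x^\star). \tag{5}$$

Indeed, $x^\star$ is feasible and $S^*x^\star=\frac\lambda2x^\star$. Since $6-\lambda/2=1/\lambda$, the gradient is $Qx^\star-b=-\frac m4(0,\mathbf 1_{I_1}x^\star)$, which is orthogonal to the feasible set.

**Error operators:** Fix a span run, and let $w_t=(\gamma_t,u_t)$ be the $t$-th vector that it multiplies by $W$. Let $V_t$ be the smallest $S$-invariant subspace containing $b,Ww_1,\dots,Ww_t$. Then $V_t=\mathbb R\oplus M_t$, where

$$M_t=\{\text{constant functions with value in }V_t\}+\operatorname{span}\{\sigma u_1,\dots,\sigma u_t\}.$$

We claim that the elements of $M_t$ are polynomials with coefficients in $V_t$. This is clear for $t=0$. If it holds for $t$, then $S^*V_t\subset V_t$, so $V_t$ is invariant under $Q$. The run therefore stays in $V_t$ until its next product by $W$. Hence $u_{t+1}\in M_t$, which gives the claim for $t+1$.

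Since $\sigma$ is affine, $D_\zeta(\sigma u)=\sigma'u+\sigma(\zeta)D_\zeta u$. Induction and (2) now give

$$D_\zeta M_t\subset M_{t-1},\qquad \mathcal N_t:=AM_t\subset M_{t-1}\qquad(t\ge1). \tag{6}$$

Here $A$ acts coefficientwise on vector-valued functions, and $\mathcal N_0:=AM_0=\{0\}$. Define the distance $d_t$ and a bounded positive operator $\Gamma_t$ on $L^2(\omega)$ by

$$d_t:=\operatorname{dist}(x^\star,V_t),\qquad\langle p,\Gamma_tp\rangle:=\operatorname{dist}_{L^2(\omega;\mathcal F)}(p\,x^\star,\mathcal N_t)^2 .$$

### 2.4 Analytical characterization of the error operators

**Lemma 3.** *For $t\ge1$:*

1. *$\Gamma_{t-1}-\Gamma_t$ is positive semidefinite of rank at most one, and $A^*\Gamma_{t-1}A\preceq\Gamma_t$.*
2. *$\Gamma_t\succeq d_{t-1}^2I$.*
3. *$\sum_j\langle g_j,\Gamma_tg_j\rangle\le Cd_t^2$.*

**Multiplication as a rank-one update:** Since $A$ annihilates constants, $\mathcal N_t$ is spanned by $\mathcal N_{t-1}$ and $A(\sigma u_t)$. By (6), the contraction $A$ maps $\mathcal N_t$ into $\mathcal N_{t-1}$. This proves the first statement.

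**Self-similarity as a lower bound:** By (6), each $u\in\mathcal N_t$ takes values in $V_{t-1}$. Thus $\|p(y)x^\star-u(y)\|\ge|p(y)|\,d_{t-1}$ for every $y$, which proves the second statement.

**Accuracy as an upper bound:** By (5), $d_t$ is the infimum of $\|\varepsilon\|_{L^2(\mu;\mathcal F)}$ over $\varepsilon=\chi x^\star-u$ with $u\in M_t$. Fix $\zeta=y_a$ in $I_0$. By (6), $AD_\zeta u\in\mathcal N_t$, so

$$\langle AD_\zeta\chi,\Gamma_tAD_\zeta\chi\rangle\le\int\frac{\|\varepsilon(y)-\varepsilon(\zeta)\|^2}{(y-\zeta)^2}\,d\omega(y). \tag{7}$$

On $[-1,1]$ we have $AD_\zeta\chi=2\lambda a^2\mathsf k_a$. Moreover, $\zeta-1\asymp y_{a_0}-1$, so $(y-\zeta)^{-2}d\omega\le C\eta^{-1}d\mu_1$. Integrating (7) against $\mu_0$ and taking the infimum gives

$$\eta\int\|\Gamma_t^{1/2}\mathsf k_{a_0+h\theta}\|^2\,d\omega(\theta)\le Cd_t^2 .$$

By Parseval's identity, this is the third statement. ∎

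Since $M_0$ consists of constants, $d_0\ge\lambda/2$. The last two statements of Lemma 3 then show that every $d_t$ is positive.

### 2.5 From error operators to the lower bound

For a trace-class operator $X\succeq0$, let $F(X):=X(I+X)^{-1}$. Its trace is a smooth count of the eigenvalues of $X$ that exceed one. We apply this count to weighted versions of $\Gamma_t/d_t^2$. Lemma 4 will show that the count rises quickly as the accuracy improves, and Lemma 5 that one multiplication lowers it only slightly.

**Lemma 4.** *Let $X_0\succeq0$ be trace class, let $K\succeq I$ be bounded and diagonal, and put $F=F(e^{2r}e^{\tau K}X_0e^{\tau K})$. Then $\partial_r\operatorname{tr}F\ge\partial_\tau\operatorname{tr}(K^{-1}F)$.*

*Proof.* We have $\partial_rF=2F(I-F)$ and $\partial_\tau F=(I-F)KF+FK(I-F)$. The difference of the two sides is therefore

$$2\operatorname{tr}(K^{-1}FKF)-2\operatorname{tr}F^2=\sum_{i,j}F_{ij}^2\Big(\frac{K_i}{K_j}+\frac{K_j}{K_i}-2\Big)\ge0.\qquad∎$$

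**Lemma 5.** *Let $0\preceq X'\preceq X$ be trace class, with $X-X'$ of rank at most one. Suppose $\tilde A^*X\tilde A\preceq X'$ and $\|\tilde A/a_0-I\|\le\beta$. Then, for every $l>0$,*

$$\int_0^l\operatorname{tr}\big[F(e^{2r}X)-F(e^{2r}X')\big]\,dr\le\log\frac1{a_0}+e^{2l}(\beta+\beta^2).$$

*Proof.* We use the formula $\langle v,F(X)v\rangle=\min_u\big(\|v-u\|^2+\langle u,Xu\rangle\big)$. For a unit vector $v$, let $u=(I+X')^{-1}v$ be the minimizer for $X'$. Both $u$ and $v-u$ have norm at most one. Testing the formula for $a_0^2X$ at $\tilde Au/a_0$ gives

$$a_0^2F(X)\preceq F(a_0^2X)\preceq F(X')+(2\beta+\beta^2)I .$$

Put $G=I+(e^{2l}-1)F(X)$, and define $G'$ likewise from $X'$. Then

$$G\preceq a_0^{-2}\big(1+e^{2l}(2\beta+\beta^2)\big)G' .$$

Since $G-G'$ has rank at most one, the same scalar factor bounds $\det G/\det G'$. Finally,

$$\log\det G=\log\det(I+e^{2l}X)-\log\det(I+X)=2\int_0^l\operatorname{tr}F(e^{2r}X)\,dr.\qquad∎$$

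**Potential function:** Fix an integer $J\ge2$. Let $K$ be diagonal with $K_j=\min(j,J)$, and let $Y:\ell^2\to L^2(\omega)$ send the $j$-th basis vector to $e^{-(j-J)_+}g_j$. Put $r_t:=\log(1/d_t)$ and

$$X_t(r,\tau):=e^{2r}e^{\tau K}Y^*\Gamma_tYe^{\tau K},\qquad\Phi_t(r):=\frac1\Lambda\int_r^{r+\Lambda}\!\!\int_{-\Lambda}^{\Lambda}\operatorname{tr}F(X_t(r',\tau))\,d\tau\,dr' .$$

**Effect of improved accuracy:** Let $r\in[r_{t-1},r_t+\Lambda]$. At $\tau=-\Lambda$, Lemma 3(3) gives $\operatorname{tr}(K^{-1}F)\le\operatorname{tr}X_t\le C$.

At $\tau=\Lambda$, Lemma 3(2) and (4) give $X_t\succeq\Theta$, where

$$\langle v,\Theta v\rangle:=\frac1{2\pi}\int_{-\pi/3}^{\pi/3}\Big|\sum_jv_j(eR)^{-(j-J)_+}e^{\mathrm ij\vartheta}\Big|^2d\vartheta .$$

We have $0\preceq\Theta\preceq I$, and $\Theta_{jj}=1/3$ for $j\le J$. By operator monotonicity, $F(X_t)\succeq F(\Theta)\succeq\Theta/2$. Hence $\operatorname{tr}(K^{-1}F)\ge\frac16\log J$ at $\tau=\Lambda$. Integrating Lemma 4 yields

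$$\Phi_t(r_t)-\Phi_t(r_{t-1})\ge\big(\tfrac16\log J-C\big)(r_t-r_{t-1}). \tag{8}$$

**Effect of one multiplication:** By (3), $AYe^{\tau K}=Ye^{\tau K}\tilde A$ for a tridiagonal $\tilde A$ with

$$\|\tilde A-a_0I\|\le he^{|\tau|+1}\le C\eta\,e^{|\tau|-\Lambda}.$$

By Lemma 3(1), Lemma 5 applies to $X_{t-1}(r,\tau)$ and $X_t(r,\tau)$. For $l=(1+\Lambda-|\tau|)/2$, its bound is at most $C\eta$. The integrand is nonnegative, and $[r,r+\Lambda]$ is covered by at most $2\Lambda/l$ intervals of length $l$. Therefore, for every $r$,

$$\Phi_{t-1}(r)-\Phi_t(r)\le\int_{-\Lambda}^\Lambda\frac{C\eta\,d\tau}{1+\Lambda-|\tau|}\le C\eta\log B. \tag{9}$$

**Proof of Theorem 1(b):** By Appendix B, we may assume that $\log_B\log\frac1\epsilon$ exceeds a large absolute constant. Consider a method that solves (1) to accuracy $\epsilon$. By Lemma 2, some span run reaches $d_N\le4\epsilon$, where $N$ is at most the method's multiplication budget.

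For $r\le r_N+\Lambda$ and $|\tau|\le\Lambda$, Lemma 3(3) shows that the diagonal entries of $X_N(r,\tau)$ with $j>J+\Lambda(J+1)$ sum to at most $C$. Since $F(X)_{jj}\le\min(1,X_{jj})$, we get $\Phi_N(r_N)\le CJ\Lambda^2$.

Put $n:=r_N-r_0\ge\log\frac1\epsilon-C$. Summing (8) and (9) over $t$ and using $\Phi_0\ge0$ gives

$$C\eta N\log B\ \ge\ \big(\tfrac16\log J-C\big)n-CJ\Lambda^2 .$$

Our assumption makes $n$ large and ensures $n\ge\Lambda^4$. The choice $J=\lceil\sqrt n\rceil$ yields $N\ge c\sqrt{\kappa_E}\,n\log_Bn$. Together with Appendix B, this proves (b). ∎

### 2.6 Algorithm synthesis: Multirate I-GM

I-GM adds the latest increment of an auxiliary sequence to its state and then applies a polynomial filter in $W$. We use a hierarchy of such states. Each state is discarded before its error on $I_0$ becomes significant, and a more accurate filter reprocesses its increments. A base-$B$ counter schedules these updates, as in the logarithmic method [18] and relaxed multiplication [19].

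We now allow $\delta=0$, in which case only level $i=0$ is used. The parameters are

$$C_0:=\sum_{j\ge0}\tbinom{j+2}2e^{-\sqrt j},\qquad\alpha:=\frac1{21C_0L},\qquad s:=\sqrt{\frac{\alpha m}2},\qquad\psi(j):=\sqrt j+sj .$$

**Filters:** There are polynomials $\pi_i$ of degree at most $C\sqrt{\kappa_E}\,\psi(B^i)$, with values in $[0,1]$ on $I_0\cup I_1$, such that

$$\pi_i\le e^{-2\psi(B^i)}\ \text{ on }I_1,\qquad1-\pi_i\le e^{-2B\psi(B^i)}\ \text{ on }I_0. \tag{10}$$

To construct them, let $\mathsf T(\sigma)$ be the Chebyshev polynomial of the first kind of degree $\lceil\sqrt{\kappa_E-1}\rceil$, evaluated at $y=(\bar\sigma+\underline\sigma-2\sigma)/(\bar\sigma-\underline\sigma)$. Then $|\mathsf T|\le1$ on $I_1$ and $\mathsf T(0)\le\cosh4<28$. By convexity, $\mathsf T(\sigma)\ge3-2\sigma/\underline\sigma$ on $[0,\underline\sigma]$.

Put $\gamma=\mathsf T(0)^{-2}\in[1/784,1/9]$ and $\phi=\gamma\mathsf T^2$. We have $\phi\le\gamma$ on $I_1$ and $4\gamma\le\phi\le1$ on $I_0$. The roots of $\phi$ lie in $I_1$, so $\phi$ is log-concave on $[0,\underline\sigma]$. This gives $1-\phi\le7\delta/\underline\sigma$ on $I_0$.

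Let $\pi$ be the probability of at least $2\gamma n$ successes in $n$ independent trials with success probability $\phi$. It is a polynomial of degree at most $n$ in $\phi$. By Hoeffding's inequality, $\pi\le e^{-2\gamma^2n}$ on $I_1$ and $1-\pi\le e^{-2\gamma^2n}$ on $I_0$. On $I_0$, a union bound also gives

$$1-\pi\le2^n(1-\phi)^{n/2}\le(28\delta/\underline\sigma)^{n/2}.$$

The smaller of the two bounds on $I_0$ is at most $e^{-cBn}$. Taking $n=\lceil C\psi(B^i)\rceil$ proves (10).

**Implementation:** Let $p^k(\cdot)$ be the vector-valued polynomial of degree at most two that equals $\xi^j$ at $j=k-2,k-1,k$. Each register $z_i(\cdot)$ is also a vector-valued quadratic, stored as three vectors.

> **Algorithm 1: Multirate I-GM**
>
> **Data:** $\xi^k=0$ for $k\le0$; $z_i=0$ for all $i\ge0$.
>
> **for** $k=1,2,\dots$
>
> 1. $x^k=\sum_iz_i(k)$
> 2. $\xi^k=\xi^{k-1}+\big(\xi^{k-1}-\xi^{k-2}-\alpha\nabla f(x^k)\big)/(1+2s)$
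> 3. $i=$ the number of trailing zeros of $k$ in base $B$
> 4. $z_i\leftarrow\pi_i(E^\top E)\big(z_i+p^k-p^{k-B^i}\big)$
> 5. $z_0,\dots,z_{i-1}\leftarrow0$

**Proposition 6.** *For every $T\ge1$, Algorithm 1 satisfies*

$$\|x^T-x^\star\|\le2(1+s)^{-T/2}\,\|\nabla f(0)\|/m,$$

*and its first $T$ iterations use at most $C\sqrt{\kappa_E}\,T(1+s\log_BT)$ multiplications.*

In the proof, $\Delta$ is the backward difference, $G:=\|\nabla f(0)\|$, and $\|v\|_T^2:=\sum_{k=1}^T(1+s)^k\|v^k\|^2$. We set $x^0:=0$ and

$$e^k:=x^k-P\xi^k,\qquad\tilde x^k:=x^k-x^\star,\qquad u^k:=\nabla f(x^k)-\nabla f(x^\star).$$

**Projection error as a small gain:** Threefold summation gives $p^t(k)=\sum_{j\le t}\binom{k-j+2}2\Delta^3\xi^j$.

The base-$B$ expansion $k-1=\sum_in_iB^i$ partitions $\{1,\dots,k-1\}$ into $n_i$ blocks of length $B^i$ for each $i$, with longer blocks first. Suppose $j$ lies in the $\nu$-th most recent block of length $B^i$. By induction on $k$, steps 4 and 5 make its term enter $x^k$ multiplied by $\pi_i(W)^\nu$. Also, $k-j\le(\nu+1)B^i\le B^{i+1}$.

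Since $\psi(nj)\le n\psi(j)$ for $n\ge1$, the bounds (10) give

$$\pi_i^\nu\le e^{-(\nu+1)\psi(B^i)}\le e^{-\psi(k-j)}\ \text{ on }I_1,\qquad1-\pi_i^\nu\le Be^{-2B\psi(B^i)}\le e^{-\psi(k-j)}\ \text{ on }I_0 .$$

For $\delta=0$ the error on $I_0$ is zero. Including the term $j=k$, which occurs only in $P\xi^k$, we obtain

$$\|e^k\|\le\sum_{j\ge0}\tbinom{j+2}2e^{-\psi(j)}\|\Delta^3\xi^{k-j}\| .$$

On sequences that vanish for $k\le0$, a unit delay has $\|\cdot\|_T$-norm at most $\sqrt{1+s}\le1+s/2$. Hence $\|e\|_T\le C_0\|\Delta^3\xi\|_T$.

Put $v^k:=\Delta u^k+\mathbf 1_{k=1}\nabla f(0)$. Differencing step 2 gives

$$(1+2s)\Delta^2\xi^k-\Delta^2\xi^{k-1}=-\alpha v^k .$$

It follows that $\frac{3s}2\|\Delta^2\xi\|_T\le\alpha\|v\|_T$. Since $\Delta^3\xi=-2s\Delta^2\xi-\alpha v$, we get $\|\Delta^3\xi\|_T\le3\alpha\|v\|_T$. The choice of $\alpha$ now yields

$$3L\|e\|_T^2\le\frac1{8L}\big(\|\Delta u\|_T^2+2G^2\big). \tag{11}$$

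**Convergence as dissipativity:** Put $\bar\xi^k:=P\xi^k-x^\star=\tilde x^k-e^k$ and $w^k:=(1+s)\bar\xi^k-\bar\xi^{k-1}$. Since $P\nabla f(x^\star)=0$, step 2 gives

$$(1+s)w^k=w^{k-1}+s^2\bar\xi^k-\alpha Pu^k .$$

Taking the inner product with $w^k=Pw^k$ and applying Young's inequality,

$$\alpha\langle u^k,w^k\rangle\le\tfrac12\|w^{k-1}\|^2-\tfrac{1+s}2\|w^k\|^2+s^3\big(\|\tilde x^k\|^2+\|e^k\|^2\big). \tag{12}$$

Let $H_k:=f(x^k)-f(x^\star)-\langle\nabla f(x^\star),\tilde x^k\rangle$. The standard inequalities for smooth strongly convex functions [20, Sec. 2.1] give

$$H_k-H_{k-1}\le\langle u^k,\Delta\tilde x^k\rangle-\frac{\|\Delta u^k\|^2}{2L},\qquad H_k\le\langle u^k,\tilde x^k\rangle-\frac m2\|\tilde x^k\|^2 .$$

Add the first to $s$ times the second. Then use (12), the identity $s^2=\alpha m/2$, and

$$(1+s)\tilde x^k-\tilde x^{k-1}=w^k+(1+s)e^k-e^{k-1}.$$

For $\mathcal E_k:=H_k-\langle u^k,e^k\rangle+\|w^k\|^2/(2\alpha)$, the result is

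$$\begin{aligned}(1+s)\mathcal E_k-\mathcal E_{k-1}&\le-\frac{\|\Delta u^k\|^2}{2L}-\langle\Delta u^k,e^{k-1}\rangle+\frac{sm}2\|e^k\|^2\\&\le-\frac{\|\Delta u^k\|^2}{4L}+L\|e^{k-1}\|^2+L\|e^k\|^2 .\end{aligned}$$

Since $H_T\ge\|u^T\|^2/(2L)$ and $H_T\ge\frac m2\|\tilde x^T\|^2$, we have $\mathcal E_T\ge\frac m4\|\tilde x^T\|^2-L\|e^T\|^2$. Summing with weights $(1+s)^{k-1}$ and using (11),

$$\frac m4(1+s)^T\|\tilde x^T\|^2\le\mathcal E_0-\frac{\|\Delta u\|_T^2}{8L}+3L\|e\|_T^2\le\mathcal E_0+\frac{G^2}{4L}.$$

Because $0$ is feasible, $\|x^\star\|\le G/m$ and $\mathcal E_0=f(0)-f(x^\star)+\frac m4\|x^\star\|^2\le3G^2/(4m)$. This proves the error bound.

**Number of multiplications:** Level $i$ is updated at most $T/B^i$ times, and only if $i\le\log_BT$. Each update applies $\pi_i(W)$ to three vectors. The total is at most

$$C\sqrt{\kappa_E}\,T\sum_{0\le i\le\log_BT}\big(B^{-i/2}+s\big)\le C\sqrt{\kappa_E}\,T(1+s\log_BT).$$

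This proves Proposition 6. Theorem 1(a) follows by taking $T=\lceil Cs^{-1}\log\frac1\epsilon\rceil$, since $s\asymp\kappa_f^{-1/2}$ and $s\log(1/s)\le1$. ∎

## Appendix A: Algorithm representation

We prove Lemma 2. The deferred sampling of a random rotation follows earlier matrix-vector lower bounds [14, 15].

**Finite dimension:** Put $T=N_f+N+1$. Let $Z'$ be spanned by $x^\star$ and by all words of length at most $T$ in $Q,W$ applied to $b$. Compress $Q$ and $W$ to $Z:=PZ'\oplus(I-P)Z'$. The two spectral blocks of $W$ are compressed separately, so the spectral bounds are preserved. The solution and all span runs within the budgets are unchanged. We may thus assume that the instance lives on $\mathbb R^k$ for some $k$.

**Random rotation:** Let $Q$ and $E:=W^{1/2}$ act on $\mathbb R^{k\times D}$ by left multiplication. Take the linear term $be_1^\top$, so that the solution is $x^\star e_1^\top$. Present this instance after applying independent Haar rotations to the domain and codomain of $E$. Give the method the linear term for free, so that function values are determined by gradients. Treat its output as a final query.

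Reveal the rotations only on the queries and answers. Conditioned on the past, each rotation is a Haar isometry between the orthogonal complements of the subspaces revealed so far. The preimage of a new query direction can therefore be sampled by projecting a fresh Gaussian matrix onto that complement and normalizing it.

Draw $T$ independent Gaussian matrices in advance for this purpose. In the unrotated coordinates, every query is a linear combination of these matrices, earlier answers in the same space, and, for queries in the domain, $be_1^\top$.

Let $v\in\mathbb R^D$ be the normalized projection of $e_1$ onto the orthogonal complement of the $kT$ Gaussian rows. Since $\mathbb E[1-\langle v,e_1\rangle^2]\le kT/D$, for large $D$ we have $\langle v,e_1\rangle\ge1/2$ with probability greater than $1/2$.

Right multiplication by $v$ is a contraction that commutes with $Q$ and $E$ and annihilates the Gaussian matrices. Under this map, each answer from $E^\top$ becomes $W$ applied to a combination of earlier queries to $E$. The output is therefore mapped into a span run within the budgets, while the solution is mapped to $\langle v,e_1\rangle x^\star$. On the stated event, the error is at least $d/2$. Averaging over the rotations gives a fixed instance with the same property. ∎

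## Appendix B: Lower bound for an exact null space

The following chain is a variant of the constructions in [5, 6]. We include it to cover our oracle model and normalization.

Let $l=\lfloor\sqrt{\kappa_E/6}\rfloor$. Let $\mathcal L$ be the Laplacian of a path with $l+2$ vertices, and put

$$M=\operatorname{diag}(l,1,\dots,1,l),\qquad W_0=\tfrac{\bar\sigma}4M^{-1/2}\mathcal LM^{-1/2}.$$

Then $\|W_0\|\le\bar\sigma$. If $\mathbf 1^\top Mv=0$, then

$$v^\top Mv\le\tfrac{3l}4\big(\max_iv_i-\min_iv_i\big)^2\le\tfrac{3l(l+1)}4\,v^\top\mathcal Lv .$$

Hence the nonzero eigenvalues of $W_0$ are at least $\bar\sigma/(6l^2)\ge\underline\sigma$. Its unit null vector has first and last entries $1/\sqrt3$.

Let $W$ be the direct sum of copies of $W_0$ indexed by $k\ge1$. With $x_{0,\rm last}:=0$, define

$$f(x)=\frac m2\|x\|^2+\frac{L-m}4\sum_{k\ge0}(x_{k,\rm last}-x_{k+1,\rm first})^2-m\,x_{1,\rm first}.$$

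This function is $m$-strongly convex and $L$-smooth, and $\|\nabla f(0)\|=m$.

Put $\gamma=(\kappa_f-1)/6$. The coefficient $\xi_k$ of $x^\star$ along the $k$-th null vector satisfies $\xi_0=0$ and

$$\xi_k+\gamma(2\xi_k-\xi_{k-1}-\xi_{k+1})=\mathbf 1_{k=1}/\sqrt3 .$$

Thus $\xi_k=e^{-k\beta}/(\sqrt3\gamma)$ for $k\ge1$, where $2\cosh\beta=2+1/\gamma$. In particular, $\beta\le\sqrt{12/\kappa_f}$.

A span run needs $k$ products by $Q$ and $k(l+1)$ products by $W$ to reach block $k+1$. Until then, its distance from $x^\star$ is at least $\xi_{k+1}\ge e^{-(k+1)\beta}/\kappa_f$. For $\epsilon\le c/\kappa_f^2$, this exceeds $2\epsilon$ for some $k\asymp\sqrt{\kappa_f}\log\frac1\epsilon$. Lemma 2 gives the lower bounds of $c\sqrt{\kappa_f}\log\frac1\epsilon$ gradients and $c\sqrt{\kappa_f\kappa_E}\log\frac1\epsilon$ multiplications. ∎

## Appendix C: Spectral penalties

The argument also applies to

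$$\operatorname*{minimize}_x\ f(x)+\tfrac12x^\top\varphi(W)x, \tag{13}$$

where $\kappa_f\ge2$, the spectrum of $W$ lies in $[\underline\sigma,\bar\sigma]$ with $0<\underline\sigma<\bar\sigma$, and $\varphi\ge0$ is a known continuous function. The oracle model is that of Sec. 2.1. In this appendix, constants may depend on everything except $\epsilon$, $J$, and the dimensions.

Fix two disjoint closed subintervals of positive length, with semicircle probability measures $\mu_0$ and $\mu_1$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the integral operator from $L^2(\mu_0)$ to $L^2(\mu_1)$ with the Loewner–Pick kernel

$$\mathcal P(\sigma,\zeta):=\frac{\varphi(\sigma)-\varphi(\zeta)}{\sigma-\zeta}.$$

These numbers play the role that ranks play in noncommutative circuit lower bounds [17].

**Theorem 7.** *For all sufficiently small $\epsilon$ and all $J\ge2$, solving (13) to accuracy $\epsilon$ with dimension-free budgets requires at least*

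$$\Big(\log\frac1\epsilon-C\Big)\Big(\frac12\sum_{j=2}^J\frac1{\log(C/s_j)}-1\Big)-J$$

*multiplications, where terms with $s_j=0$ are omitted. Hence a dimension-free linear rate requires this series to converge. Moreover, the optimal dimension-free number of multiplications is*

- *$\Theta(\log\frac1\epsilon\,\log\log\frac1\epsilon)$ for $\varphi(\sigma)=\sigma^p$ with $0<p<1$;*
- *$\Theta(\log\frac1\epsilon\,\log\log\log\frac1\epsilon)$ for $\varphi(\sigma)=e^\sigma$.*

**Lower bound:** We may assume $s_J>0$. Use the instance of Sec. 2.3 with the present $\mu_0,\mu_1$, scaling $y$ so that $\mu_1=\omega$, and with $W(1,0)=\underline\sigma(1,0)$. Put $\chi=1/(\gamma+4\varphi/m)$, where $\gamma\in[5,6]$ solves $\gamma+\int\chi\,d\mu=6$. Such a $\gamma$ exists by continuity. Then (5) solves (13) for $b=(m\gamma/4+\varphi(\underline\sigma))(1,0)$.

Lemma 3(1), Lemma 3(2), and (7) hold unchanged, and $d_0>0$ because $\chi$ is not constant. Let $\tilde s_j$ and $v_j$ be the singular values and left singular functions of the kernel $(AD_\zeta\chi)(y)$. Integrating (7) gives

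$$\sum_j\tilde s_j^2\langle v_j,\Gamma_tv_j\rangle\le Cd_t^2 .$$

The kernel $D_\zeta\chi(y)$ is a constant multiple of $\chi(y)\,\mathcal P\,\chi(\zeta)$, and $\chi$ is bounded below. Since $I-A^*A$ has rank one, $\tilde s_j\ge cs_{j+1}$.

For $j<J$, put $K_j=\log(C/s_{j+1})$ and let $Y$ have columns $e^{-K_j}v_j$. Choose $C$ so that $K_j\ge1$ and $\operatorname{tr}(Y^*\Gamma_tY)\le d_t^2$. Define $X_t$ as in Sec. 2.5, and use the potential

$$\int_0^1\operatorname{tr}F(X_t(r,\tau))\,d\tau\in[0,J].$$

One multiplication changes $F$ by an operator of rank and norm at most one, so it lowers the potential by at most one. For $r\in[r_{t-1},r_t]$, we have $\operatorname{tr}X_t(r,0)\le1$ and $X_t(r,1)\succeq I$. By Lemma 4, the potential increases in $r$ at rate at least $\frac12\sum_jK_j^{-1}-1$. Summation proves the bound for span runs.

To apply Appendix A, compress to the span of $Z'$ and the vectors $W^jx^\star$, $j\le n$. Uniform polynomial approximation of $\varphi$ shows that the residual of $x^\star$ in the compressed problem tends to zero as $n\to\infty$. The compressed solution therefore tends to $x^\star$, and the rotation argument is unchanged.

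**Singular values in the examples:** The two kernels are

$$\frac{\sin\pi p}\pi\int_0^\infty\frac{u^p\,du}{(\sigma+u)(\zeta+u)}\qquad\text{and}\qquad\int_0^1e^{u\sigma}e^{(1-u)\zeta}\,du .$$

Both are analytic, so the operators are trace class. By the continuous Cauchy–Binet formula, the $J\times J$ determinant $\det[\mathcal P(\sigma_i,\zeta_j)]$ is an integral, over $u_1<\dots<u_J$, of a product of two determinants. This product has constant sign.

Restrict each of $\sigma_i,\zeta_i,u_i$ to the $i$-th of $J$ consecutive intervals of length and separation $c/J$, placed inside a fixed compact subinterval of the interior of its range. Each Vandermonde product $V$ is then at least $e^{-CJ^2}$, and the restricted region has measure at least $e^{-CJ\log J}$.

Cauchy's determinant formula gives $|\det[1/(\sigma_i+u_j)]|\ge e^{-CJ^2}$. Applying Cauchy–Binet to the exponential series, whose terms all have the same sign, gives

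$$|\det[e^{\sigma_iu_j}]|\ge\frac{V(\sigma)V(u)}{\prod_{k<J}k!}\ge e^{-CJ^2\log J}.$$

The factors containing $\zeta$ obey the same bounds. On the other hand,

$$\frac1{J!^2}\iint\det[\mathcal P(\sigma_i,\zeta_j)]^2\,d\mu_1^{\otimes J}d\mu_0^{\otimes J}=\sum_{j_1<\dots<j_J}s_{j_1}^2\cdots s_{j_J}^2\le s_1\cdots s_J\Big(\sum_js_j\Big)^J .$$

Using this with $2J$ in place of $J$ gives $s_J\ge e^{-CJ}$ for $\sigma^p$ and $s_J\ge e^{-CJ\log J}$ for $e^\sigma$. The choice $J=\lceil\log\frac1\epsilon\rceil$ proves both lower bounds.

**Matching algorithm:** For large $i$, Chebyshev and Taylor approximation give polynomials $\varphi_i$ of degree $2^i$ with uniform error at most $e^{-\nu_i}$. Here $\nu_i=c2^i$ for $\sigma^p$ and $\nu_i=c\,i2^i$ for $e^\sigma$. Let $t_i(k)$ be the largest multiple of $\lceil\nu_i\rceil$ not exceeding $k$. Starting from $x^0=0$, iterate

$$x^{k+1}=x^k-\alpha\Big(\nabla f(x^k)+\varphi_{i_0}(W)x^k+\sum_{i\ge i_0}(\varphi_{i+1}-\varphi_i)(W)\,x^{t_i(k)}\Big).$$

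Choose $\alpha$ so that the exact gradient step for (13) contracts by a factor $\rho_0<1$, and fix $\rho\in(\max(\rho_0,e^{-1/2}),1)$. Suppose $\|x^j-x^\star\|\le\rho^j\|x^\star\|$ for $j\le k$. Then the step differs from the exact one by at most

$$4\alpha\rho^k\|x^\star\|\sum_{i\ge i_0}e^{-\nu_i/2}.$$

For large $i_0$ this is at most $(\rho-\rho_0)\rho^k\|x^\star\|$, which closes the induction.

Term $i$ is initially zero and is recomputed only when $t_i(k)$ changes. Hence $k$ iterations use $O\big(k+k\sum_{i\ge i_0:\,\nu_i\le k}2^i/\nu_i\big)$ multiplications. This is $O(k\log k)$ for $\sigma^p$ and $O(k\log\log k)$ for $e^\sigma$. Since $\|x^\star\|\le\|\nabla f(0)\|/m$, it suffices to take $k=O(\log\frac1\epsilon)$. ∎
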